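\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\slim}{\rightsquigarrow}
\DeclareMathOperator{\Win}{Win}
\DeclareMathOperator{\ad}{ad}

\begin{document}
\title{Equal Decks at Bounded Edit Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $m$-deck of a binary string records how often each string of length at most $m$ occurs in it as a subsequence. The $n^{O(k)}$ bounds for trace reconstruction at Hamming or edit distance $k$ rest on $O(k)$ power sums, which are a very small part of a deck. We ask whether the whole deck separates close strings at a lower order than the power sums do. For long strings whose ones are at least $k$ apart, we show that in the worst case it does not. The $2k$-deck separates all such pairs within $k$ deletions and $k$ insertions, and some such pair has equal $(2k-1)$-decks. Earlier lower bounds on the order were subpolynomial in $k$. For Hamming distance and for deletions of zeros, with arbitrary strings of unbounded length, we show that the order needed is given exactly by the Prouhet-Tarry-Escott problem. We also deduce that, for fixed $k$ and deletion probability $1-n^{-\epsilon}$, some strings within edit distance $k$ need $\Omega(n^{2\epsilon k})$ traces to be distinguished.
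\end{abstract}

\section{Introduction}\label{section:introduction}
The $m$-deck of a string $\bx$ lists, for every string $\bw$ of length at most $m$, the number of occurrences of $\bw$ as a subsequence of $\bx$. We call $m$ the order of the deck, and write $\bx\sim_m\by$ if $\bx$ and $\by$ have the same $m$-deck. This paper is about the order needed to tell apart two strings that are known to be close.

The deck problem goes back to \cite{Kalashnik,Manvel}. To separate all binary strings of length $n$, order $O(\sqrt n)$ is sufficient \cite{KR97} and order $\exp(\Omega(\sqrt{\log n}))$ is necessary \cite{DS03}. Decks also describe trace reconstruction \cite{Batu} when almost every bit is lost. A trace of $\bx$ is obtained by deleting each bit independently with probability $q$, and a trace conditioned to have length $m$ is a random length $m$ subsequence. For constant $q$, quasipolynomially many traces are now known to determine $\bx$ \cite{BVW}, and a superpolynomial lower bound is given in \cite{OpenAI}.

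For close strings, the basic tool is the power sum. In a string $\bz$ over any alphabet, the number of length $j+1$ subsequences that end in a symbol $\sigma$ is $\sum_{i:z_i=\sigma}\binom{i-1}{j}$. Hence the $m$-deck determines
\begin{align}\label{equation:powersums}
\sum_{i:\,z_i=\sigma}i^j,\qquad 0\le j\le m-1.
\end{align}
These sums show that the $k$-deck separates strings at Hamming distance less than $2k$ \cite{KR97,Scott}, which leads to an $n^{O(k)}$ bound on the number of traces \cite{KMMP}. They also show that the $(t+1)$-deck corrects $t$ deletions of zeros \cite{GM17}. Edit distance is harder, since single-bit statistics may need superpolynomially many traces even at constant distance \cite{GSZ}. Sima and Bruck \cite{SB21} nevertheless obtained $n^{O(k)}$ traces at edit distance $k$, for constant $q$. They mark the occurrences of a suitable substring of length $12k$. This produces strings whose ones are far apart, and power sums with exponents up to $12k+1$ separate such strings.

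Each of these arguments uses $O(m)$ statistics out of the exponentially many in a deck of order $m$. It is natural to ask whether the others help: \emph{does the whole deck separate close strings at a lower order than the power sums?} The known lower bounds allow a large saving. For $t$ deletions of zeros, the bound proved in \cite{GM17} is $\log t+2$. The best bound we know of in terms of the distance $k$ is $\exp(\Omega(\sqrt{\log k}))$, obtained by applying \cite{DS03} to strings of length $k$. The recent lower bounds in \cite{Angal} for strings with few ones or few runs come from the same source.

We answer the question in the negative, with exact thresholds, for Hamming distance, for deletions of zeros, and for edit distance between strings whose ones are far apart. Following \cite{SB21}, write $\bx\in\cB_k(\by)$ if $\bx$ and $\by$ have the same length and become equal after at most $k$ deletions from each. Let $\cR_{n,\ell}$ be the set of strings in $\{0,1\}^n$ whose ones are at pairwise distance at least $\ell$. To include statistics of substrings, let $\Win_\ell(\bx)$ be the length $n$ string over the alphabet $\{0,1\}^\ell$ whose $i$-th symbol is $(x_{i-\ell+1},\ldots,x_i)$, where $x_j=0$ for $j\le0$.

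\begin{theorem}\label{theorem:main}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] If $\bx,\by\in\cR_{n,k}$ are distinct and $\bx\in\cB_k(\by)$, then $\sum_ii^jx_i\ne\sum_ii^jy_i$ for some $0\le j\le 2k-1$. In particular, $\bx\not\sim_{2k}\by$.
\item[(b)] For every $\ell\ge1$ and every $n\ge n_0(k,\ell)$, there are distinct $\bx,\by\in\cR_{n,\ell}$ with $\bx\in\cB_k(\by)$ such that $\bx\sim_{2k-1}\by$ and $\Win_\ell(\bx)\sim_{2k-1}\Win_\ell(\by)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) is the main result. Part (a) slightly sharpens \cite[Proposition 2]{SB20}, whose argument gives order $2k+2$. For unconstrained strings within edit distance $k$, the proof in \cite{SB21}, applied after padding with zeros, shows that the $(12k+2)$-deck of $\Win_{12k}$ is enough. By part (b), this linear order cannot be avoided by using longer windows or by counting several windows jointly.
\end{remark}

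The other two thresholds are arithmetic. Let $N(m)$ be the least $s$ for which two distinct multisets of $s$ integers have equal sums of $j$-th powers for $1\le j\le m-1$. Define $N^*(m)$ in the same way with sets in place of multisets. Finding these numbers is the Prouhet-Tarry-Escott problem \cite{Borwein}. Newton's identities and the pigeonhole principle give
\begin{align*}
m\le N(m)\le N^*(m)\le m(m-1)/2+1.
\end{align*}
It is known that equal decks yield a solution of this problem \cite{KR97,GM17}. We prove the converse, with no loss in size.

\begin{theorem}\label{theorem:pte}
Let $m,t\ge1$, and consider pairs of distinct binary strings $\bx\sim_m\by$ of any common length.
\begin{enumerate}
\item[(a)] Some such pair becomes equal after at most $t$ zeros are deleted from each string if and only if $t\ge N(m)$.
\item[(b)] Some such pair has Hamming distance at most $2t$ if and only if $t\ge N^*(m)$.
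\end{enumerate}
\end{theorem}

\begin{remark}
The hybrid deck problem \cite{GM17} asks for the least order that corrects $t$ deletions of zeros. By part (a), the answer for long strings is $\min\{m:N(m)>t\}$, which exceeds $\sqrt{2t}$. The upper bound $t+1$ is attained exactly when $N(t)=t$. This is known for $t\le10$ and $t=12$ \cite{Borwein,CMSV}, whereas \cite{GM17} established tightness for $t\le4$.
\end{remark}

Theorem \ref{theorem:main} also shows that an exponent linear in $k$ is necessary for trace reconstruction at high deletion rates.

\begin{corollary}\label{corollary:traces}
Fix $k\ge1$ and $\epsilon>0$, and let $q=1-n^{-\epsilon}$. In the worst case over distinct $\bx,\by\in\cR_{n,k}$ with $\bx\in\cB_k(\by)$, the number of traces needed to distinguish $\bx$ from $\by$ with probability $2/3$ is $\Omega_k(n^{2\epsilon k})$ and $O(n^{4(1+\epsilon)k})$.
\end{corollary}

The constructions in \cite{Manvel,DS03} build equal decks by repeated substitution, which multiplies the number of edits at each step. We instead fix the edits at the outset and treat the long common blocks between them as unknowns. Equality of decks is then a single equation in a free nilpotent group. The difficulty is that the unknowns must be words, with no inverse letters. We handle this by showing that, after rescaling, all group elements in a certain open region are words, and by finding solutions inside that region. The proof passes to a limit and gives no explicit bound on the length of the strings.

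Section \ref{section:preliminaries} describes the group and states the lemmas. Section \ref{section:main} proves Theorem \ref{theorem:main} and Corollary \ref{corollary:traces}, and Section \ref{section:pte} proves Theorem \ref{theorem:pte}. The open region is constructed in Section \ref{section:room}. Section \ref{section:conclusion} lists the remaining questions.

\section{Proof Techniques and Lemmas}\label{section:preliminaries}
Fix $m\ge1$. Let $\cA$ be the algebra of real polynomials in two noncommuting variables $A$ and $B$, with all terms of degree above $m$ set to zero. For $f\in\cA$, let $f_{[j]}$ be its part of degree $j$, and let $|f|$ be the sum of the absolute values of its coefficients. Write $[f,g]=\ad_fg=fg-gf$. Let $\Lambda_j$ and $L_j$ be the integer span and the real span of the iterated brackets of $A$ and $B$ of degree $j$, and let $L=\bigoplus_{j\ge1}L_j$. By the Jacobi identity, every integer basis $E,F$ of $\Lambda_1$ satisfies
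\begin{align}\label{equation:jacobi}
\Lambda_{j+1}=[\Lambda_j,E]+[\Lambda_j,F].
\end{align}

The set $G=\exp(L)$ is a group and is closed in $\cA$. For $g\in G$ and real $c$, put $g^c=\exp(c\log g)$. Let $G_j$ be the normal subgroup of those $g$ with $g_{[i]}=0$ for $1\le i<j$. Then $G_1=G$, $G_{m+1}=\{1\}$, and $G_j$ is central modulo $G_{j+1}$.

A \emph{word} is a string over $\{a,b\}$, and $\emptyset$ is the empty word. The \emph{image} $\ov u\in G$ of a word $u$ is the product obtained by replacing $a$ with $e^A$ and $b$ with $e^B$. Let $\Gamma$ be the subgroup generated by $e^A$ and $e^B$. An element of $\Gamma$ is \emph{positive} if it is the image of a word. The link between $\Gamma$ and subsequence counts is the classical Magnus expansion \cite{MKS}; see also \cite{LRR}. We need the following form of it.

\begin{lemma}\label{lemma:magnus}
Let $\psi$ substitute fixed strings, over any finite alphabet, for $a$ and $b$. If $\ov u=\ov v$, then $\psi(u)\sim_m\psi(v)$.
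\end{lemma}
\begin{proof}
Take a noncommuting variable $Z_\sigma$ for each symbol $\sigma$, and discard terms of degree above $m$. The coefficients of $D(\bz)=\prod_i(1+Z_{z_i})$ form the $m$-deck of $\bz$. The algebra homomorphism with $A\mapsto\log D(\psi(a))$ and $B\mapsto\log D(\psi(b))$ sends $\ov u$ to $D(\psi(u))$ and $\ov v$ to $D(\psi(v))$.
\end{proof}

The next statement is the standard description of $\Gamma$ by basic commutators and Mal'cev coordinates.

\begin{proposition}[{\cite[Chapter 5]{MKS}, \cite{Malcev49}}]\label{proposition:basis}
There are integers $1\le\omega_1\le\cdots\le\omega_\nu\le m$ and elements $\beta_s\in\Gamma\cap G_{\omega_s}$ with the following properties.
\begin{enumerate}
\item[(a)] The parts $\lambda_s=(\beta_s)_{[\omega_s]}$ with $\omega_s=j$ form an integer basis of $\Lambda_j$ and a real basis of $L_j$.
\item[(b)] Every $g\in G$ is uniquely $\beta_1^{c_1}\cdots\beta_\nu^{c_\nu}$ with real $c_s$. Each $c_s$ is a polynomial over $\mathbb Q$ in the coefficients of $g$, and $g\in\Gamma$ if and only if all $c_s$ are integers.
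\end{enumerate}
In particular, $g_{[j]}\in\Lambda_j$ for $g\in\Gamma\cap G_j$.
\end{proposition}

We study long words by rescaling. For $c>0$, let $\delta_c$ be the automorphism of $\cA$ that multiplies the degree $j$ part by $c^j$. Let $\cM$ be an infinite set of positive integers. For a sequence $\gamma=\gamma(M)\in\Gamma$ indexed by $M\in\cM$, write
\begin{align*}
\gamma\slim z\quad\text{if}\quad \delta_{1/M}\gamma(M)\to z\text{ as }M\to\infty.
\end{align*}
These limits respect products and inverses, and a constant sequence has limit $1$. Since $\log\beta_s$ is $\lambda_s$ plus terms of higher degree, integers $c=c(M)$ satisfy
\begin{align}\label{equation:round}
c/M^{\omega_s}\to y\quad\Longrightarrow\quad\beta_s^{c}\slim\exp(y\lambda_s).
\end{align}
Every $z\in G$ is a product of elements $\exp(y\lambda_s)$, as one sees by removing its lowest part one degree at a time. Hence for every $z\in G$ there is a sequence $\gamma\slim z$.

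Call $z\in G$ \emph{good} if every sequence $\gamma\slim z$ is positive for all large $M\in\cM$. Let $S$ be the interior of the set of good points. The following lemma is the key to the construction, and we prove it in Section \ref{section:room}.

\begin{lemma}\label{lemma:room}
The set $\cM$ can be chosen so that $S$ is nonempty.
\end{lemma}

We fix such an $\cM$ from now on. The next lemma shows that a high power of a point of $S$ absorbs any fixed error. Arguments of this kind are familiar from the theory of subsemigroups of nilpotent Lie groups \cite{HHL}.

\begin{lemma}\label{lemma:absorb}
The set $S$ is closed under multiplication, and every $z\in S$ has the following properties.
\begin{enumerate}
\item[(a)] Both coefficients of $z_{[1]}$ are greater than zero.
\item[(b)] For all $g,g'\in G$, we have $gz^Tg'\in S$ for all sufficiently large real $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
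Let $z,z'$ be good and $\gamma\slim zz'$. Choose $\eta\slim z$. Then $\eta^{-1}\gamma\slim z'$, so $\gamma$ is eventually a product of two positive elements. Thus $zz'$ is good. The set $S\cdot S$ is open and consists of good points, so it lies in $S$.

A good point is a limit of rescaled positive elements, so its degree one coefficients are nonnegative. As $S$ is open, (a) follows.

For (b), we show by induction on $j$ that $s^{-1}gz^N\in G_j$ for some $s\in S$ and some integer $N\ge1$. This is trivial for $j=1$. Suppose $f=s^{-1}gz^N\in G_j$. Since $S$ is open, $zf^{1/N'}\in S$ for some integer $N'\ge1$. Modulo $G_{j+1}$, the element $f^{1/N'}$ is central, and so
\begin{align*}
gz^{N+N'}=sfz^{N'}\equiv s\,(zf^{1/N'})^{N'}.
\end{align*}
The right side is in $S$, which completes the step. The case $j=m+1$ gives $gz^{N_1}\in S$ for some $N_1$.

By the same argument with products reversed, the open sets $\{f:z^Nf\in S\}$, $N=1,2,\ldots$, cover $G$. They increase with $N$, so one of them, with index $N_2$, contains the compact set $\{z^\theta g':0\le\theta\le1\}$. For $T\ge N_1+N_2$, the element $gz^Tg'$ is the product of $gz^{N_1}$, a nonnegative integer power of $z$, and some $z^{N_2+\theta}g'$. Hence it lies in $S$.
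\end{proof}

We now express a pattern of edits as an equation in $\Gamma$. The $i$-th edit exchanges a word $u_i$ for a word $v_i$. Products over $i$ are taken in increasing order.

\begin{lemma}\label{lemma:realize}
Let $u_i,v_i$ be words and $h_i=\ov{u_i}\,\ov{v_i}^{\,-1}$ for $1\le i\le d$. Suppose that sequences $\gamma_i\slim p_i$ satisfy $p_i^{-1}p_{i+1}\in S$ for $i<d$, and that for all $M\in\cM$,
\begin{align}\label{equation:group}
\prod_{i=1}^d\gamma_ih_i\gamma_i^{-1}=1.
\end{align}
Then there are words $W_1,\ldots,W_{d-1}$, each containing the letter $b$, such that
\begin{align*}
X&=u_1W_1u_2\cdots W_{d-1}u_d,\\
Y&=v_1W_1v_2\cdots W_{d-1}v_d
\end{align*}
satisfy $\ov X=\ov Y$.
\end{lemma}
\begin{proof}
We have $\ov{v_i}^{\,-1}\gamma_i^{-1}\gamma_{i+1}\slim p_i^{-1}p_{i+1}\in S$. Fix $M$ so large that each of these elements is the image of a word $W_i$ and, by Lemma \ref{lemma:absorb}(a), has a nonzero coefficient of $B$. Then $W_i$ contains $b$, and
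\begin{align*}
\gamma_i\,\ov{v_iW_i}=\gamma_{i+1},\qquad
\gamma_i\,\ov{u_iW_i}=(\gamma_ih_i\gamma_i^{-1})\gamma_{i+1}.
\end{align*}
It follows that $\gamma_1\ov Y=\gamma_d\ov{v_d}$ and $\gamma_1\ov X=\big(\prod_i\gamma_ih_i\gamma_i^{-1}\big)\gamma_d\ov{v_d}$. These are equal by \eqref{equation:group}.
\end{proof}

The last lemma gives the relative positions of the edits in Theorem \ref{theorem:main}. It is a case of the classical Markov moment problem \cite{KN}, and we include the short proof.

\begin{lemma}\label{lemma:nodes}
Let $k\ge2$ and $\kappa>1$. Put $w_1=1$, $w_{2k}=-1$, and $w_i=-(-1)^i\kappa$ for $1<i<2k$. There are real numbers $\tau_1<\cdots<\tau_{2k}$ with $\sum_iw_i\tau_i^j=0$ for $0\le j\le 2k-2$.
\end{lemma}
\begin{proof}
Let $\rho(y)=\max\{y,(1-\kappa)y\}$. Choose a monic polynomial $R$ of degree $2k-2$ that minimizes $\int_0^1\rho(R(\tau))\,d\tau$. The minimum exists because $\rho(y)\ge\min\{1,\kappa-1\}|y|$. Let $\sigma$ equal $1$ where $R>0$ and $1-\kappa$ where $R<0$. Since $R$ has finitely many zeros, differentiating under the integral gives $\int_0^1\sigma P=0$ for every polynomial $P$ of degree at most $2k-3$.

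If $R$ changed sign fewer than $2k-2$ times in $(0,1)$, some such $P$ would have the sign of $R$ almost everywhere, and then $\int_0^1\sigma P>0$. So $R$ has $2k-2$ simple zeros $\tau_2<\cdots<\tau_{2k-1}$ in $(0,1)$. Put $\tau_1=0$ and $\tau_{2k}=1$. On $(\tau_i,\tau_{i+1})$ we have $\sigma=1$ for odd $i$ and $\sigma=1-\kappa$ for even $i$. Hence $\sum_iw_iP(\tau_i)=-\int_0^1\sigma P'=0$ whenever $P$ has degree at most $2k-2$.
\end{proof}

\section{Proof of Theorem \ref{theorem:main}}\label{section:main}
\subsection{Part (a)}
We count sign changes, as in \cite{SB20}. Suppose that the power sums agree for $0\le j\le2k-1$. Let $s_\bx(i)=x_1+\cdots+x_i$, define $s_\by$ likewise, and let $\Delta=s_\bx-s_\by$. Then $\Delta(0)=\Delta(n)=0$, and $\Delta$ is not identically zero.

A common subsequence gives a lattice path from $(0,0)$ to $(n,n)$ with at most $k$ steps $(1,0)$ and at most $k$ steps $(0,1)$. Every other step goes from $(i,j)$ to $(i+1,j+1)$, where $x_{i+1}=y_{j+1}$. The nondiagonal steps split the points of the path into at most $2k+1$ pieces. On each piece, $i-j$ and $c=s_\bx(i)-s_\by(j)$ are constant, and $|i-j|\le k$. Any $k$ consecutive positions of $\bx$ or $\by$ contain at most one $1$. Therefore
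\begin{align*}
\Delta(i)&=c-(s_\by(i)-s_\by(j))\in\{c-1,c\}&&\text{if }i\ge j,\\
\Delta(j)&=c+(s_\bx(j)-s_\bx(i))\in\{c,c+1\}&&\text{if }i\le j.
\end{align*}
So $\Delta(\max\{i,j\})$ does not take both signs on one piece. It vanishes on the first and last pieces, where $i=j$ and $c=0$. Along the path, $\max\{i,j\}$ is nondecreasing and takes every value from $0$ to $n$. Hence $\Delta$ changes sign at most $2k-2$ times.

Choose a polynomial $P$ of degree at most $2k-2$ with $P(r)\Delta(r)>0$ whenever $\Delta(r)\ne0$. Then
\begin{align*}
0<\sum_{r=1}^nP(r)\Delta(r)=\sum_{i=1}^n(x_i-y_i)\sum_{r=i}^nP(r).
\end{align*}
The inner sum is a polynomial in $i$ of degree at most $2k-1$, so the right side is zero, a contradiction. The claim about decks follows from \eqref{equation:powersums}.

\subsection{Part (b)}
We may assume $\ell\ge2$, since the case $\ell=2$ implies the case $\ell=1$. Let $m=2k-1$, and define the substitution
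\begin{align*}
\phi(a)=0,\qquad\phi(b)=10^{\ell-1}.
\end{align*}
It is enough to find words $X,Y$ with $\ov X=\ov Y$ such that $\phi(X)\ne\phi(Y)$ and $\phi(X)\in\cB_k(\phi(Y))$. Indeed, prefixing both words with a power of $a$ brings $\bx=\phi(X)$ and $\by=\phi(Y)$ to any larger length $n$, and both strings lie in $\cR_{n,\ell}$. Each block $\phi(a)$ or $\phi(b)$ is preceded by at least $\ell-1$ zeros, if we count the zeros at positions $j\le0$. Hence $\Win_\ell\circ\,\phi$ is also a substitution. Lemma \ref{lemma:magnus} then gives both equivalences.

For $k=1$, take $X=ab$ and $Y=ba$. For $k\ge2$, we apply Lemma \ref{lemma:realize} with $d=2k$ and
\begin{align*}
(u_i,v_i)=\begin{cases}
(a,\emptyset),&i=1,\\
(b,a^{\ell-1}),&1<i<2k,\ i\text{ even},\\
(a^{\ell-1},b),&1<i<2k,\ i\text{ odd},\\
(\emptyset,a),&i=2k.
\end{cases}
\end{align*}
One of $\phi(u_i)$ and $\phi(v_i)$ is obtained from the other by a single deletion, and $\phi(u_i)$ is the longer one for exactly $k$ indices. So the resulting words satisfy $\phi(X)\in\cB_k(\phi(Y))$. Since $W_1$ contains $b$, the first $1$ comes later in $\phi(X)$ than in $\phi(Y)$, and the two strings are distinct.

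It remains to construct the sequences $\gamma_i$. Let $E=A$ and $F=B-(\ell-1)A$, which form an integer basis of $\Lambda_1$. The parts $E_i=(h_i)_{[1]}$ are $E_1=E$, $E_{2k}=-E$, and $E_i=(-1)^iF$ otherwise. Note that $\sum_iE_i=0$. We first solve a linearization of \eqref{equation:group} in $G$, and then correct it to an exact solution in $\Gamma$.

\emph{Step 1: the linearized equation.} We find $p_1,\ldots,p_{2k}\in G$ with $p_i^{-1}p_{i+1}\in S$ and
\begin{align}\label{equation:linear}
\sum_{i=1}^{2k}p_iE_ip_i^{-1}=0.
\end{align}
Take $z\in S$, let $C=\log z$, and write $C_{[1]}=\alpha E+\alpha'F$. Lemma \ref{lemma:absorb}(a) and $\ell\ge2$ give $\alpha>\alpha'>0$. There are $g,g'\in G$ with
\begin{align}\label{equation:split}
C=\alpha\,gEg^{-1}+\alpha'g'F(g')^{-1}.
\end{align}
To see this, start from $g=g'=1$, for which \eqref{equation:split} holds in degree one. Suppose it holds up to degree $j$. By \eqref{equation:jacobi}, the degree $j+1$ part of the left side minus the right side is $\alpha[\xi,E]+\alpha'[\xi',F]$ for some $\xi,\xi'\in L_j$. Replacing $g$ by $ge^{\xi}$ and $g'$ by $g'e^{\xi'}$ makes \eqref{equation:split} hold up to degree $j+1$.

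Put $\kappa=\alpha/\alpha'$ and $E'=gEg^{-1}$, so that
\begin{align*}
g'F(g')^{-1}=C/\alpha'-\kappa E'.
\end{align*}
Take $w_i$ and $\tau_i$ from Lemma \ref{lemma:nodes}. Let $p_i=z^{T\tau_i}g$ for $i\in\{1,2k\}$, and $p_i=z^{T\tau_i}g'$ otherwise. By Lemma \ref{lemma:absorb}(b), we can fix $T$ so that $p_i^{-1}p_{i+1}\in S$ for all $i<2k$. The terms $\pm C/\alpha'$ commute with the powers of $z$, and they cancel in pairs in \eqref{equation:linear}. What remains is
\begin{align*}
\sum_iw_i\,z^{T\tau_i}E'z^{-T\tau_i}
=\sum_{j=0}^{m-1}\frac{T^j}{j!}\Big(\sum_iw_i\tau_i^j\Big)\ad_C^jE'.
\end{align*}
This vanishes because $m-1=2k-2$, and \eqref{equation:linear} follows.

\emph{Step 2: the exact equation.} Take any sequences $\gamma_i\slim p_i$, and let $\pi=\prod_i\gamma_ih_i\gamma_i^{-1}\in\Gamma$. Since $\delta_{1/M}h_i=1+E_i/M+O(M^{-2})$, equation \eqref{equation:linear} gives $\delta_{1/M}\pi=1+o(1/M)$. That is,
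\begin{align}\label{equation:small}
|\pi_{[j]}|=o(M^{j-1}),\qquad 1\le j\le m.
\end{align}
This estimate holds for every choice of sequences with limits $p_i$. Moreover, $\pi_{[1]}=\sum_iE_i=0$, so $\pi\in G_2$.

Suppose that $\pi\in G_j$ for all $M$, where $2\le j\le m$. Then $\pi_{[j]}\in\Lambda_j$. By \eqref{equation:jacobi}, the map $(\xi,\xi')\mapsto[\xi,E]+[\xi',F]$ takes $\Lambda_{j-1}\times\Lambda_{j-1}$ onto the free abelian group $\Lambda_j$, so it has an additive right inverse. Together with \eqref{equation:small}, this gives $\xi,\xi'\in\Lambda_{j-1}$ with
\begin{align*}
[\xi,E]+[\xi',F]=-\pi_{[j]},\qquad|\xi|+|\xi'|=o(M^{j-1}).
\end{align*}
Write $\xi=\sum_sc_s\lambda_s$ and put $\eta=\prod_s\beta_s^{c_s}$, where $s$ runs over the indices with $\omega_s=j-1$. Then $\eta\in\Gamma\cap G_{j-1}$ and $\eta_{[j-1]}=\xi$. By \eqref{equation:round}, $\eta\slim1$. Define $\eta'$ from $\xi'$ in the same way.

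Now replace $\gamma_1$ by $\gamma_1\eta$ and $\gamma_2$ by $\gamma_2\eta'$. The limits $p_i$ do not change. Up to terms of degree above $j$,
\begin{align*}
\eta h_1\eta^{-1}-h_1&=[\xi,E],\\
\eta'h_2(\eta')^{-1}-h_2&=[\xi',F].
\end{align*}
So the new $\pi$ lies in $G_{j+1}$, and it again satisfies \eqref{equation:small}. After the step $j=m$ we have $\pi=1$. The hypotheses of Lemma \ref{lemma:realize} now hold, and Theorem \ref{theorem:main} is proved.

\subsection{Corollary \ref{corollary:traces}}
Fix a pair from Theorem \ref{theorem:main}(b) with $\ell=k$ and length $n_0$. Given that exactly $j\le2k-1$ bits survive, the law of a trace is determined by the counts of length $j$ subsequences, so it is the same for both strings. The two trace distributions are therefore within total variation distance
\begin{align*}
\binom{n_0}{2k}(1-q)^{2k}=O_k(n^{-2\epsilon k}).
\end{align*}
Prefixing both strings with $n-n_0$ zeros adds an independent prefix to each trace, which cannot increase this distance. The distance is subadditive over independent traces, and the lower bound follows.

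For the upper bound, Theorem \ref{theorem:main}(a) gives a string $\bw$ of length $j\le2k$ whose counts in $\bx$ and $\by$ differ. The count of $\bw$ in a trace lies in $[0,n^j]$, and its mean is $(1-q)^j$ times the count in the source. By Hoeffding's inequality, $O((n/(1-q))^{4k})$ traces suffice.

\section{Proof of Theorem \ref{theorem:pte}}\label{section:pte}
The necessity of both conditions is known \cite{KR97,Scott,GM17}, and we recall the reason. In case (b), the sets $\{i:x_i>y_i\}$ and $\{i:x_i<y_i\}$ have equal sizes and equal power sums up to exponent $m-1$, by \eqref{equation:powersums}. In case (a), let the height of a zero be the number of ones before it. The count of $1^j0$ is the sum of $\binom{\text{height}}{j}$ over all zeros. So the multisets of heights in $\bx$ and $\by$ have equal power sums up to exponent $m-1$. They are distinct, since the heights and the number of ones determine a string. Removing the heights of the zeros that are not deleted leaves a solution of size at most $t$.

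For sufficiency, take a solution of size at most $t$ and cancel common elements. This gives integers $\tau_1<\cdots<\tau_d$ and nonzero integers $w_i$, with $d\ge1$ and
\begin{align}\label{equation:pte}
\sum_iw_i\tau_i^j=0,\qquad0\le j\le m-1.
\end{align}
The positive $w_i$ sum to at most $t$, and so do the absolute values of the negative ones. In case (b), every $w_i$ is $\pm1$. The Vandermonde determinant shows that $d>m$.

In case (a), let $h=\ov a$, and let $(u_i,v_i)$ be $(a^{w_i},\emptyset)$ if $w_i>0$ and $(\emptyset,a^{-w_i})$ otherwise. In case (b), let $h=\ov b\,\ov a^{\,-1}$, and let $(u_i,v_i)$ be $(b,a)$ if $w_i=1$ and $(a,b)$ otherwise. In both cases $h_i=h^{w_i}$.

It suffices to verify the hypotheses of Lemma \ref{lemma:realize}. Indeed, read $a$ as $0$ and $b$ as $1$. The resulting strings have equal $m$-decks by Lemma \ref{lemma:magnus}. In case (a), they become equal after at most $t$ zeros are deleted from each, and their first ones are $|w_1|$ positions apart. In case (b), they differ in exactly $d\le2t$ positions.

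All the edits are now powers of one element, so the correction in Section \ref{section:main} is not available. We use an identity in $\cA$ instead.

\emph{Step 1: a rational identity.} Let $L^{(r)}$ be the rational span of the iterated brackets that contain $B$ exactly $r$ times, and let
\begin{align*}
B_i=e^{\tau_iA}Be^{-\tau_iA}=\sum_{j=0}^{m-1}\frac{\tau_i^j}{j!}\ad_A^jB.
\end{align*}
By \eqref{equation:pte}, $\sum_iw_iB_i=0$. Since $d>m$, the $B_i$ have the same rational span as the elements $\ad_A^jB$, namely $L^{(1)}$. The Lie algebra generated by $L^{(1)}$ is stable under $\ad_A$ and $\ad_B$, so it equals $\bigoplus_{r\ge1}L^{(r)}$. Hence
\begin{align}\label{equation:generate}
L^{(r+1)}=\sum_i[L^{(r)},B_i],\qquad r\ge1.
\end{align}

We claim that there are $\xi_i\in\bigoplus_{r\ge1}L^{(r)}$, with no terms of degree one, such that
\begin{align}\label{equation:formal}
\prod_{i=1}^de^{\xi_i}e^{w_iB_i}e^{-\xi_i}=1.
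\end{align}
For $\xi_i=0$, the logarithm of the product lies in $\bigoplus_{s>1}L^{(s)}$, because $\sum_iw_iB_i=0$. Suppose that it lies in $\bigoplus_{s>r}L^{(s)}$ for some $r\ge1$. By \eqref{equation:generate}, its component in $L^{(r+1)}$ is $-\sum_iw_i[\zeta_i,B_i]$ for some $\zeta_i\in L^{(r)}$. If $r=1$, subtract a multiple of $B_i$ from $\zeta_i$ to remove its degree one term. This does not alter $[\zeta_i,B_i]$. Adding $\zeta_i$ to $\xi_i$ changes the logarithm by $\sum_iw_i[\zeta_i,B_i]$, plus terms containing $B$ at least $r+2$ times. So the component in $L^{(r+1)}$ is removed. After at most $m$ steps we obtain \eqref{equation:formal}.

\emph{Step 2: clearing denominators.} Every monomial of $\xi_i$ contains both $A$ and $B$, since $\xi_i$ is a combination of brackets of degree at least two. For an integer $Q$, let $g_i$ be the result of substituting $QA$ for $A$ in $e^{\xi_i}$. The coordinates of $g_i$ in Proposition \ref{proposition:basis}(b) are rational polynomials in $Q$, and they vanish at $Q=0$. Fix $Q\ge1$ divisible by all denominators of these polynomials. Then $g_i\in\Gamma$, and the same substitution in \eqref{equation:formal} gives
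\begin{align}\label{equation:integral}
\prod_{i=1}^d\big(g_ie^{Q\tau_iA}\big)e^{w_iB}\big(g_ie^{Q\tau_iA}\big)^{-1}=1.
\end{align}

\emph{Step 3: moving into $S$.} Take $z\in S$ and a sequence $V\slim z$. Let $\theta=\theta_M$ be the endomorphism of $\cA$ with $\theta(A)=\log V$ and $\theta(B)=\log h$. It maps $\Gamma$ into $\Gamma$. Put $\gamma_i=\theta(g_i)V^{Q\tau_i}$. Applying $\theta$ to \eqref{equation:integral} gives \eqref{equation:group}.

We have $\delta_{1/M}\theta(A)\to\log z$ and $\delta_{1/M}\theta(B)\to0$. Every monomial of $g_i-1$ contains $B$, so $\theta(g_i)\slim1$. Thus $\gamma_i\slim p_i=z^{Q\tau_i}$. Each $p_i^{-1}p_{i+1}$ is a positive integer power of $z$, and so lies in $S$. Lemma \ref{lemma:realize} applies, and Theorem \ref{theorem:pte} is proved.

\section{Proof of Lemma \ref{lemma:room}}\label{section:room}
We build a word of length $O(M)$ whose image can be adjusted, in each degree $j$, by any lattice element of size $O(M^j)$. Independently adjustable zones were used for the $3$-deck in \cite{NP26}. All constants in this section depend only on $m$.

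First, for each $j\le m$ there is a finite list of pairs of words $(u_s,v_s)$ such that
\begin{align}\label{equation:pairs}
\ov{u_s}-\ov{v_s}=\mu_s+(\text{terms of degree above }j),
\end{align}
where the elements $\mu_s\in\Lambda_j$ generate $\Lambda_j$. For $j=1$, take $(a,\emptyset)$ and $(b,\emptyset)$. To pass from $j$ to $j+1$, we use the recursion of \cite{Malcev53,NT63}. Replace each pair $(u,v)$, with degree $j$ difference $\mu$, by the three pairs $(uwv,vwu)$ with $w\in\{\emptyset,a,b\}$. The difference
\begin{align*}
\ov{uwv}-\ov{vwu}=(\ov u-\ov v)\,\ov{wv}-\ov{vw}\,(\ov u-\ov v)
\end{align*}
vanishes up to degree $j$, and its degree $j+1$ part is $[\mu,\ov v_{[1]}+\ov w_{[1]}]$. Subtracting the case $w=\emptyset$ from the other two gives $[\mu,A]$ and $[\mu,B]$. By \eqref{equation:jacobi}, the new list generates $\Lambda_{j+1}$.

For $g\in G$, let $\|g\|=\max_{1\le j\le m}|g_{[j]}|^{1/j}$. Then $\|gg'\|\le\|g\|+\|g'\|$ and $\|\delta_cg\|=c\|g\|$. Also, $\|\ov u\|$ is at most the length of $u$. We prove the following claim by induction on $j\le m$.

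\emph{Claim.} For every integer $M\ge1$ there is a word $U$ of length $O(M)$ with the following property. For every $g\in\Gamma$ with $\|g\|\le M$, there is a word $W$ of length $O(M)$ such that $\ov W$ and $\ov Ug$ agree up to degree $j$.

For $j=0$, take empty words. Suppose that $U$ and $W$ are given for $j-1$, and let $\mu$ be the degree $j$ part of $\ov Ug-\ov W$. It is also the degree $j$ part of $\ov Ug\ov W^{\,-1}\in\Gamma\cap G_j$, so $\mu\in\Lambda_j$. The bounds on $\|\cdot\|$ give $|\mu|=O(M^j)$. Hence, with the list \eqref{equation:pairs} for degree $j$, we can write $\mu=\sum_sn_s\mu_s$ with integers $|n_s|\le KM^j$, where $K\ge1$ is a constant. Let $I$ be the least integer with $2^{jI}>KM^j$. Then $2^I=O(M)$.

Let $u^{(i)}$ be the word $u$ with each letter repeated $2^i$ times, so that its image is $\delta_{2^i}\ov u$. Let $Z$ be a concatenation of $2^j$ copies of $u_s^{(i)}$ and $2^j$ copies of $v_s^{(i)}$, for every $s$ and every $0\le i<I$. The word $Z$ does not depend on $g$. Its length is $O(\sum_{i<I}2^i)=O(M)$.

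Replacing a copy of $v_s^{(i)}$ by $u_s^{(i)}$ inside any word leaves the image unchanged below degree $j$, and adds $2^{ij}\mu_s$ in degree $j$. The opposite replacement subtracts the same amount. Expand each $|n_s|$ in base $2^j$, and make the replacements given by its digits and its sign. This turns $Z$ into a word $Z'$ of length $O(M)$ such that $\ov{Z'}-\ov Z$ is $\mu$ plus terms of degree above $j$. Therefore
\begin{align*}
\ov{Z'W}-\ov{ZU}g=(\ov{Z'}-\ov Z)\,\ov W-\ov Z\,(\ov Ug-\ov W)
\end{align*}
vanishes up to degree $j$. The words $ZU$ and $Z'W$ prove the claim for $j$.

Let $U_M$ be the word given by the claim for $j=m$. Then $\ov{U_M}g$ is positive for every $g\in\Gamma$ with $\|g\|\le M$. The points $\delta_{1/M}\ov{U_M}$ are bounded, so they converge to some $z_0\in G$ along an infinite set $\cM$. Suppose that $\|z_0^{-1}z\|<1$ and $\gamma\slim z$. Then $\|\ov{U_M}^{\,-1}\gamma\|<M$ for all large $M\in\cM$, and so $\gamma$ is positive. Thus every point of the open set $\{z:\|z_0^{-1}z\|<1\}$ is good, and $z_0\in S$.

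\section{Conclusion}\label{section:conclusion}
For long strings, the whole deck needs the same worst case order as the power sums in three settings: Hamming distance, deletions of zeros, and edit distance $k$ between strings whose ones are at least $k$ apart. In the last setting the order is exactly $2k$. The lower bound applies to unconstrained strings as well, but for them we do not know whether the $2k$-deck of the string itself is enough, or even a deck whose order depends only on $k$. It also remains open how short the strings in Theorems \ref{theorem:main} and \ref{theorem:pte} can be. Finally, Corollary \ref{corollary:traces} needs $q\to1$, and it does not decide whether the exponent in \cite{SB21} is optimal for constant $q$.

\end{document}
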